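# How much can dependence help under interval censoring "case 1"?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the estimation of a Lipschitz cumulative distribution function from current status data, when the lifetimes form a stationary process with a known dependence structure. We ask by how much a mixing process can improve on the rate $n^{-2/3}$ of the independent case. If the absolute regularity coefficients are $O(e^{-cm})$, the best possible exponent for the $\mathbb L_2$ risk is exactly $4/(4+\sigma+\sigma^2)$, where $\sigma=c/(c+\ln 2)$. If only the strong mixing coefficients are $O(e^{-cm})$, the best exponent is $1$ for every $c$, as if there were no censoring. The lower bounds hold for each individual process, and the density of the inspection times is arbitrary.

**Key words and phrases:** Interval censoring, Strong mixing, Absolute regularity, Minimax lower bounds.

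**AMS 2000 Subject Classifications:** 62G05, 62G20, 60G10.

## 1 Introduction

In the interval censoring "case 1" model, a lifetime $X_i$ with cumulative distribution function $F$ is inspected once, at a time $U_i$. One records only $U_i$ and
$$\delta_i=\mathbf 1_{\{X_i\le U_i\}}.$$
In this paper $(X_i)_{i\in\mathbb Z}$ is strictly stationary. The $U_i$ are i.i.d., independent of the lifetimes, with known density $g$ and distribution function $G$. All these variables lie in $[0,1]$. We wish to recover $F$ from $(\delta_1,U_1),\dots,(\delta_n,U_n)$.

For independent lifetimes, the cube-root rate is classical, see [10]. For the $\mathbb L_2$ risk and smoothness $s$, the rate is $n^{-2s/(2s+1)}$; see [4] for adaptive estimators and [11] for lower bounds. Chesneau and Willer [6] proved that warped wavelet thresholding keeps this rate, up to a logarithm, when the strong mixing coefficients are at most $\gamma e^{-cm}$. Like most results under mixing, including the recent general theory of [8], theirs takes the independent rate as its benchmark.

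However, for a given dependent process the independent rate need not be a lower bound. Censoring leaves one bit of $X_i$, but the bits of the other individuals may say more about it. How much of the censored information can a mixing process give back, and does the constant $c$ matter?

We answer both questions at the level of exponents, for $s=1$. Under the dependence assumptions of [6], whatever $c$ is, there are processes for which the rate is arbitrarily close to $1/n$. Under absolute regularity with the same decay there is a barrier,
$$n^{-4/(4+\sigma+\sigma^2)},\qquad \sigma=\frac{c}{c+\ln 2}.$$
Some processes come arbitrarily close to this exponent, and no process beats the barrier by more than a logarithmic factor.

We know of no earlier result of either kind. Inspecting each lifetime twice gains a logarithm, see [1]. For uncensored linear processes, dependence allows root-$n$ density estimation through a convolution structure, see [12]. Our strongly mixing example borrows from [2] and [5] the idea that the past and the future can together determine the present while being nearly independent. Here the present must also be read through the censoring, with $F$ unknown.

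Section 2 gives the assumptions. Two processes are built in Section 3, and the estimator in Section 4. The results are stated in Section 5 and proved in Section 6.

## 2 Notations and assumptions

### 2.1 Assumptions on the dependence

We write $X_i=F^{-1}(W_i)$, where $W=(W_i)_{i\in\mathbb Z}$ is strictly stationary with uniform marginals. The law of $W$ is known and does not depend on $F$.

For $m\ge1$, compare the joint law of $(W_i)_{i\le0}$ and $(W_i)_{i\ge m}$ with the product of its marginals. Let $\beta_m$ be their largest difference over all events, and $\alpha_m$ their largest difference over product events. For a given $c>0$ and some $\gamma>0$, which may depend on $W$, we consider the conditions
$$\alpha_m\le\gamma e^{-cm}\quad\text{for all }m\ge1,\tag{2.1}$$
$$\beta_m\le\gamma e^{-cm}\quad\text{for all }m\ge1.\tag{2.2}$$
Adjoining an independent i.i.d. sequence does not change these coefficients, see [3, Section 5]. We set
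$$\sigma=\frac c{c+\ln2},\qquad \tau=\frac{\sigma(1+\sigma)}2 .$$
Our examples also satisfy:
$$\text{the pairs }(W_0,W_m),\ m\ge1,\text{ have uniformly bounded densities.}\tag{2.3}$$
This implies the condition on joint densities in [6, (2.5)].

The independence of the inspection times from the lifetimes rules out trivial answers. For instance, the rule $U_{i+1}=U_i+X_i \bmod 1$ would reveal the lifetimes.

### 2.2 Assumptions on the distributions

Nothing is assumed on $g$. Fix $M>1$. Let $\mathcal F$ be the set of functions $F=H\circ G$ with $H(0)=0$, $H(1)=1$ and
$$\frac1M\le\frac{H(v')-H(v)}{v'-v}\le M,\qquad 0\le v<v'\le1 .$$
This set lies in a weighted Besov ball $B^w_{1,\infty}$ of [6]. The variables $V_i=G(U_i)$ are uniform, and $\delta_i=\mathbf 1_{\{W_i\le H(V_i)\}}$. The minimax risk of $W$ and its exponent are
$$\mathcal R_n(W)=\inf_{\tilde F}\sup_{F\in\mathcal F}\mathbb E\int_0^1(\tilde F(x)-F(x))^2dx,\qquad r(W)=\liminf_{n\to\infty}\frac{-\ln\mathcal R_n(W)}{\ln n}.$$

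## 3 Two processes that disclose lifetimes

In both processes, the binary digits of a few $W_i$ are encoded in their neighbours. These neighbours are close to $0$ or $1$, so the code survives the censoring.

### 3.1 Frames and trains

Let $\ell\ge16M^6$ be an even integer and $d=\ell-6$. Under a reference law $\mathbb P_0$, the $\omega_i=(\zeta_i,b_i,y_i)$, $i\in\mathbb Z$, are i.i.d. with independent coordinates. Here $b_i$ is a fair bit and $y_i$ is uniform on $[0,1]$. The mark $\zeta_i$ equals each of the letters $\mathsf L,\mathsf O,\mathsf C,\mathsf R$ with probability $\ell^{-3}$, and is blank otherwise.

An interval of $\ell$ sites is a *frame* if its first mark is a letter, called its type, and its other marks are blank. Frames are disjoint. A given interval of $\ell$ sites is a frame of a given type with probability in $[\ell^{-3}/2,\ell^{-3}]$. The sites of a frame are, in order:

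- two header sites, with symbol $\#$;
- two sites whose symbols, in $\{0,1\}$, encode the type;
- one *free* site, with no symbol;
- one parity site and $d$ data sites, with symbol $b_i$.

Sites outside frames have symbol $*$. Cut $[0,1]$ into consecutive intervals $J_\#,J_0,J_*,J_1$, whose lengths are the $\mathbb P_0$-probabilities of the four symbols given that the site is not free. Then
$$\rho:=|J_\#|\ge4\ell^{-3},\qquad 1-|J_*|\le4\ell^{-2}.\tag{3.1}$$
Put $W_i=y_i$ at a free site. At any other site, let $W_i$ be the image of $y_i$ under the increasing affine map onto the interval of its symbol.

A *train* is an interval made of adjacent frames whose types spell a word
$$w(k,u,v)=(\mathsf L\mathsf O^{k-1})^u\,\mathsf C\,(\mathsf O^{k-1}\mathsf R)^v .$$
It has $u$ left *blocks* and $v$ right blocks, of $k$ frames each. The frame $\mathsf C$ is its *centre*, and the free site of the centre is its *carrier*. Trains with different centres are disjoint, since otherwise one of them would contain a second $\mathsf C$, or an $\mathsf L$ to the right of its centre.

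To some words $w$ we attach a bounded function $f_w$ of the carrier value $y$ and of the parity and data bits of the train. This defines a new law $\mathbb P$. The law of $\zeta$ is unchanged. Given $\zeta$, and independently for each centre, the variables in the trains with that centre receive the density
$$D=1+\sum f_w\tag{3.2}$$
with respect to $\mathbb P_0$, the sum being over these trains. Section 6.1 shows that $D$ is a probability density in the two cases below.

### 3.2 The absolutely regular process

We use the words $w(k,1,0)$, $w(k,0,1)$ and $w(k,1,1)$, $k\ge1$. Let $x^-,x^+\in\{0,1\}^{kd}$ be the data bits of the left and right blocks. Let $z^-$ and $z^+$ be the first $kd$ binary digits of $y$ of odd and of even rank, respectively. Set
$$e^\pm=2^{k(d-1)}\mathbf 1_{\{x^\pm=z^\pm\}},\quad \theta=2^{-\sigma kd},\quad t_1=\lceil(1-\sigma)k\rceil,\quad t_2=\lceil(1-\sigma^2)k\rceil .$$
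For a set $I$ of sites, $E_I$ denotes integration under $\mathbb P_0$ of the variables at these sites. Let $\Pi_t=\prod_I(1-E_I)$, where $I$ runs over the unions of $t$ consecutive frames of the block concerned. Define
$$f^\pm=\tfrac14\theta\,\Pi_{t_1}e^\pm,\qquad \Psi=\tfrac14\theta^{1+\sigma}(\Pi_{t_2}e^-)(\Pi_{t_2}e^+),\qquad S=\tfrac14\theta^{1+\sigma}e^-e^+,$$
$$\bar D=1+f^-+f^++\Psi,\qquad f^0=\Psi+Z(\bar D-S),$$
where $Z=\pm1$ is the product of the $(-1)^{b_i}$ over the $2k+1$ parity sites. We attach $f^-$, $f^+$ and $f^0$ to the three words, in this order. The *flag* is the event $\{Z=-1\}$, and we put
$$(u,\kappa,\nu)=(1,2,\tau).$$

### 3.3 The strongly mixing process

Fix integers $A\ge3+24c$ and $B\ge1$. We use the words $w(k,A^{j+1},A^{j+1})$, for $k\ge1$ and $1\le j\le B$. Number the blocks $\pm1,\pm2,\dots$ from the centre. Zone $0$ consists of the blocks with $|i|\le A$, and zone $j\ge1$ of those with $A^j<|i|\le A^{j+1}$.

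Let $q=2^{kd/2}$. Read the data bits of block $i$ as two elements $\lambda_i,x_i$ of the field $\mathbb F_q$. Read the first $Bkd/2$ digits of $y$ as $z_1,\dots,z_B\in\mathbb F_q$. Let $e_0$ be the indicator that all data bits of zone $0$ vanish, and set
$$h_j=\sum_{A^j<i\le A^{j+1}}(\lambda_i+\lambda_{-i}+x_ix_{-i}),\qquad e_j=q\,\mathbf 1_{\{z_j=h_j\}} .$$
We attach $f_j=e_0e_1\cdots e_{j-1}(e_j-1)$ to the $j$-th word. The *flag* is $\{e_0=1\}$, and we put
$$(u,\kappa,\nu)=(A^{B+1},\,B/2,\,4A/B).$$

## 4 Estimator

Call an interval of $\ell$ observed sites *legible* if

- $\delta_i=1$ and $V_i\le\rho/M$ at its first two sites;
- $4M\ell^{-2}\le V_i\le1-4M\ell^{-2}$ at all its other sites, except possibly the fifth.

The first condition forces two adjacent values of $W$ into $J_\#$, which happens only at a header. So a legible interval is a frame. By (3.1), the second condition shows that its binary symbols are the $1-\delta_i$.

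Fix $\eta>0$. Let $K=2^{\kappa kd}$, where $k$ is the largest integer such that $K^{2+\nu+2\eta}\le n$. A site $i$ is *disclosed* if it is the carrier of a train of legible frames which spells $w(k,u,u)$ and whose flag occurs. This can be decided from the data. We shall see that the bits of such a train determine $\underline W_i=\lfloor KW_i\rfloor/K$. We estimate $F$ by
$$\hat F(x)=\max\{\underline W_i:\ i\text{ disclosed},\ \delta_i=1,\ U_i\le x\},\qquad\max\emptyset=0.\tag{4.1}$$

## 5 Performances of $\hat F$ and optimality

### 5.1 Theoretical results

**Theorem 5.1** *Let $c>0$ and $\eta>0$, and let $\ell$ be large enough. The two processes of Section 3 are strictly stationary, have uniform marginals and satisfy (2.3). The first satisfies (2.2) and the second satisfies (2.1). For each of them there is $C>0$ such that, for $n$ large,*
$$\sup_{F\in\mathcal F}\mathbb E\Big(\sup_x|\hat F(x)-F(x)|^2\Big)\le Cn^{-2/(2+\nu+2\eta)},$$
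*where $\nu=\tau$ for the first process and $\nu=4A/B$ for the second.*

The processes do not depend on $n$, $F$ or $g$.

**Theorem 5.2** *Let $W$ be any strictly stationary process with uniform marginals. There is $C>0$ such that the following hold for $n$ large.*

*(a) $\mathcal R_n(W)\ge C^{-1}n^{-1}$.*

*(b) If (2.2) holds, then $\mathcal R_n(W)\ge C^{-1}\big(n(\ln n)^4\big)^{-2/(2+\tau)}$.*

*(c) If $W_0$ has a bounded conditional density given $(W_i)_{i\ne0}$, then $\mathcal R_n(W)\ge C^{-1}\big(n(\ln n)^2\big)^{-2/3}$.*

Taking $\eta$ small and $B$ large in Theorem 5.1, we obtain the answer to our question.

**Corollary 5.1** *For every $c>0$, $M>1$ and density $g$,*
$$\sup_{W\text{ satisfying (2.1)}}r(W)=1,\qquad\qquad \sup_{W\text{ satisfying (2.2)}}r(W)=\frac4{4+\sigma+\sigma^2}.$$
*Both suprema are unchanged if (2.3) is also imposed.*

The second exponent decreases from $1$ to $2/3$ as $c$ grows, and equals $16/19$ at $c=\ln2$. Thus every exponential rate of absolute regularity leaves room for a polynomial gain. Faster rates, and finite dependence in particular, leave none.

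The form of $\tau$ can be explained as follows. The $m$ nearest bits on one side of a site can multiply the probability $x$ of an event by $2^m$, and the more distant ones can add only about $e^{-cm}$. So one side can raise $x$ to about $x^\sigma$. To locate $W_0$ among $K$ cells, let each side supply half of the digits. The left side succeeds with probability $K^{-\sigma/2}$. The right side then raises $K^{-\sigma/2}K^{-1/2}$ to $K^{-\tau}$. Proposition 6.5 shows that no arrangement does better on most cells.

### 5.2 Conclusion and discussion

Under the dependence assumptions of [6], the rate of the independent case can be far from optimal for a particular process. Strong mixing and absolute regularity, with the same decay, lead to different best exponents.

Our processes are extremal examples rather than models for data, and (4.1) uses their structure. By Theorem 5.2(c), no polynomial gain is possible for ordinary models such as Markov chains with transition densities bounded above and away from zero. We leave open

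- whether the suprema in Corollary 5.1 are attained;
- the best exponent under (2.2) for smoothness $s>1$.

## 6 Proofs

Below, $C$ is a constant that may vary from line to line. It may depend on the fixed parameters, including $\ell$, but not on $n$, $k$, $K$, $m$ or $F$.

### 6.1 Auxiliary results on the processes

Norms are taken under $\mathbb P_0$. For an interval $I$ of sites of a train, put
$$\|f\|_I=\sup|\mathbb E_0(\phi f\psi)|,$$
where $\phi$ and $\psi$ are bounded by $1$ and depend on the variables to the left and to the right of $I$, respectively. Then $\|f\|_I\le\|E_If\|_1$, with equality if $I$ contains an end of the train.

**Proposition 6.1** *Suppose that, for each $N$, at most $C$ words with $N$ letters are used, and that:*

*(i) for every $\zeta$ and every centre, the sum (3.2) is finite and $D\ge0$;*

*(ii) $\|f_w\|_1\le C$, and $f_w$ has conditional mean zero given any one of its arguments;*

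*(iii) $\|f_w\|_I\le C\,64^Ne^{-c|I|}$ for each word with $N$ letters and each nonempty interval $I$ of its train.*

*Then $W$ is strictly stationary, has uniform marginals and satisfies (2.1) and (2.3). If (iii) holds for $\|E_If_w\|_1$, then $W$ satisfies (2.2).*

**Proof of Proposition 6.1.** By (i) and (ii), $\mathbb P$ is well defined, and it is invariant under translations. Given $\zeta$, each bit remains fair and the values at free sites remain independent and uniform. The $y_i$ at the other sites remain independent of everything else. This gives the uniform marginals and (2.3).

Since $W_i$ depends only on the $\omega_j$ with $|j-i|<\ell$, it suffices to bound the mixing coefficients of $\omega$ for $m\ge2$. We use a polymer expansion, as in statistical mechanics.

For an interval $T$ of $N\ell$ sites, let $f_T=f_w$ if $T$ is a train spelling a used word $w$, and $f_T=0$ otherwise. This is a function of $(\omega_i)_{i\in T}$. Conditioning on $\zeta$ gives
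$$\|f_T\|_1\le v_T,\qquad\|f_T\|_I\le v_Te^{-c|I|},\qquad v_T=C(64\ell^{-3})^N,\tag{6.1}$$
and $v:=\sum_{T\ni0}v_T<\infty$.

Let $\phi$ be a bounded function of the coordinates in a finite set $\Lambda$. Two trains are disjoint exactly when their centres differ. Expanding the product of the densities (3.2) therefore gives
$$\mathbb E\phi=\sum_{\mathcal T}\mathbb E_0\Big(\phi\prod_{T\in\mathcal T}f_T\Big),\tag{6.2}$$
where $\mathcal T$ runs over the families of disjoint intervals that all meet $\Lambda$. The other terms vanish by (ii). The series converges absolutely, as $\sum_{\mathcal T}\prod v_T\le e^{v|\Lambda|}$.

Keeping only the trains inside a half-line also defines a probability law on that half-line, with the corresponding expansion. Indeed, these are all the trains of a modified $\zeta$, to which (i) applies: fill the complement with letters if it lies to the right, and with blanks if it lies to the left.

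Now group the terms of (6.2) according to the member $T$ that contains $\{0,1\}$, with $T=\emptyset$ if there is none. The law of $(\omega_i)_{i\le0}$ becomes $\sum_T\mu_T$. Here $\mu_\emptyset$ is a probability. For $T\ne\emptyset$, $\mu_T$ is the product of the half-line law to the left of $T$ and of the signed density $E_{T\cap[1,\infty)}f_T$. With $a(T)=|T\cap[1,\infty)|$ and $v_\emptyset=1$, (6.1) gives the total variation bound
$$\|\mu_T\|\le v_Te^{-ca(T)}.$$
Likewise, the law of $(\omega_i)_{i\ge m}$ is $\sum_{T'}\mu'_{T'}$, over the $T'$ that are empty or contain $\{m-1,m\}$. The same bound holds with $a'(T')=|T'\cap(-\infty,m-1]|$.

In the expansion of the joint law, either one interval contains $[0,m]$, or $a(T)+a'(T')\le m-1$. So the joint law minus the product of its marginals equals
$$\sum_{T\supset[0,m]}\mu''_T-\sum_{a(T)+a'(T')\ge m}\mu_T\otimes\mu'_{T'},$$
where $\mu''_T$ is the product of two half-line laws and of the signed density $E_{[1,m-1]}f_T$. The second sum has total variation at most $(1+v)^2e^{-cm}$. On a product event, the first sum is at most $ve^{-c(m-1)}$ in absolute value, by (6.1). Under the stronger form of (iii), this also bounds its total variation. $\square$

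We shall also need the following property of a train spelling $w(k,u,u)$, where $K=2^{\kappa kd}$.

*(iv) On the flag, the data bits determine $\lfloor Ky\rfloor$ almost surely. Moreover, for every Borel set $\mathcal A\subset[0,1]$,*
$$\mathbb P(\text{flag},\ y\in\mathcal A\mid\zeta)\ge\tfrac184^{-k}K^{-\nu}|\mathcal A|.$$

**Proposition 6.2** *The functions of Section 3.2 satisfy (i), (ii), (iv) and the stronger form of (iii).*

**Proof of Proposition 6.2.** The expansion of $\Pi_te^\pm$ has at most $2^k$ terms, each of $\mathbb L_1$ norm $2^{-k}$. In every term but $e^\pm$, at least $td$ data bits are averaged. Hence
$$\|\Pi_te^\pm\|_1\le1,\qquad|\Pi_te^\pm-e^\pm|\le2^{(k-t)d}.$$
The last bound is at most $\theta^{-1}$ for $t=t_1$, and at most $\theta^{-\sigma}$ for $t=t_2$. Therefore
$$f^\pm\ge\tfrac14(\theta e^\pm-1),\qquad\Psi\ge S-\tfrac14\theta(e^-+e^+)-\tfrac14,$$
so that $\bar D\ge S\ge0$. If a centre has left and right blocks of the same size, then $D=2\bar D-S$ on $\{Z=1\}$ and $D=S$ on $\{Z=-1\}$. Otherwise $D$ contains at most one $f^-$ and one $f^+$, and $D\ge1/2$. This proves (i).

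The functions $f^\pm$ and $\Psi$ vanish when $y$ is integrated out, because $\Pi_t1=0$ and $z^-,z^+$ are independent. They also vanish when all the data bits are integrated out. The term $Z(\bar D-S)$ vanishes when any parity bit is integrated out. Moreover,
$$\|f^\pm\|_1\le\theta,\qquad\|\Psi\|_1\le\theta^{1+\sigma},\qquad\|\bar D-S\|_1\le1.$$
This proves (ii).

On the flag, $D=S$ is supported on $\{x^-=z^-,\ x^+=z^+\}$, so the data bits give the first $2kd$ digits of $y$. The probability in (iv) equals $\frac18\theta^{1+\sigma}4^{-k}|\mathcal A|$, and $\theta^{1+\sigma}=K^{-\tau}$.

For (iii), the identity $\sigma\ln2=c(1-\sigma)$ gives
$$\theta\le64^ke^{-c(1-\sigma)k\ell},\qquad\theta^{1+\sigma}\le64^{2k}e^{-c(1-\sigma^2)k\ell}.\tag{6.3}$$
An interval with $|I|\ge(t+2)\ell$ contains the centre or $t$ consecutive frames of one block. Thus $E_If^\pm=0$ if $|I|\ge(t_1+2)\ell$, and $E_If^0=0$ if $|I|\ge(t_2+2)\ell$.

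For shorter intervals, $\|E_If^\pm\|_1\le\theta$. If $|I|\ge2\ell$, then $I$ contains a parity site and $\|E_If^0\|_1\le\theta^{1+\sigma}$. In both cases (6.3) gives (iii). If $|I|<2\ell$, (iii) follows from (ii). $\square$

**Proposition 6.3** *The functions of Section 3.3 satisfy (i)–(iv).*

**Proof of Proposition 6.3.** The used words with a given centre share the same $k$, and are those with $j\le j_0$ for some $j_0\le B$. The sum (3.2) telescopes:
$$D=1-e_0+e_0e_1\cdots e_{j_0}\ge0.$$
Integrating out $z_j$, or one $\lambda_i$ of zone $j$, replaces $e_j$ by $1$ and leaves the other factors unchanged. Also
$$\mathbb E_0e_0=2^{-2Akd}=K^{-4A/B},\qquad\|f_j\|_1\le2\cdot2^{-2Akd}\le2e^{-2ck\ell}.$$
This gives (i), (ii) and (iv). It also gives (iii) when $|I|<2k\ell$. If $I$ contains the carrier or a whole block of zone $j$, then $E_If_j=0$.

In the remaining case, assume by symmetry that $I$ lies to the right of the carrier. It cannot reach block $A^j+2$, for it would then contain a whole block of zone $j$. Hence $|I|\le2A^jk\ell$, and $I$ separates $x_{-i}$ from $x_i$ for the $s=A^{j+1}-A^j-1$ indices $i\ge A^j+2$.

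Fix all the other variables. With $\chi$ a nontrivial additive character of $\mathbb F_q$,
$$e_j-1=\sum_{a\ne0}\chi\big(a(z_j+h_j)\big).$$
For $a\ne0$, the $q^s\times q^s$ sign matrix $\chi(a\sum x_ix_{-i})$ has orthogonal rows. Its mean against $\phi\psi$ is therefore at most $q^{-s/2}$ in absolute value (Lindsey's lemma, see [7]). The factor $e_0\cdots e_{j-1}$ involves only the fixed variables and has mean at most $1$. Since $s-2\ge(A-2)A^j$ and $q\ge2^{k\ell/4}$,
$$\|f_j\|_I\le q^{1-s/2}\le2^{-(A-2)A^jk\ell/8}\le e^{-2cA^jk\ell}\le e^{-c|I|}.\qquad\square$$

### 6.2 Proof of Theorem 5.1

The statements on $W$ follow from Propositions 6.1–6.3.

Given $\zeta$, the bits and the values at free sites, the frames are legible independently. As $H(v)\ge v/M$, each is legible with probability at least
$$\Big(\frac{\rho}{2M^3}\Big)^2(1-8M\ell^{-2})^\ell\ge\ell^{-7}.$$
Legibility does not involve the inspection time of the carrier. Let $i$ be a site whose window of $2uk+1$ potential frames lies in $\{1,\dots,n\}$. By (iv),
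$$\mathbb P(i\text{ disclosed},\,W_i\in\mathcal A,\,V_i\in\mathcal A')\ge\frac{4^{-k}K^{-\nu}}{8(2\ell^{10})^{2uk+1}}|\mathcal A||\mathcal A'|\ge\frac{K^{-\nu-\eta}}C|\mathcal A||\mathcal A'|.\tag{6.4}$$
The last step holds once $2^{\eta\kappa d}\ge4(2\ell^{10})^{2u}$, which is our condition on $\ell$.

For each $t\in\{1,\dots,K\}$ with $H_t:=H((t-1)/K)\ge1/K$, consider the rectangle
$$[H_t-1/K,\ H_t]\times\big((t-1)/K,\ t/K\big].$$
Choose at least $n/(C(\ln n)^2)$ windows, separated by gaps of at least $(\ln n)^2$ sites. By (6.4) and repeated use of (2.1), the probability that no disclosed site has $(W_i,V_i)$ in a given rectangle is at most
$$\exp\Big(-\frac{nK^{-2-\nu-\eta}}{C(\ln n)^2}\Big)+n\gamma e^{-c(\ln n)^2}\le Cn^{-2}.$$
So, with probability at least $1-C/n$, every rectangle contains such a site, and this site has $\delta_i=1$.

On this event, $\hat F(x)\ge H_t-2/K$ whenever $G(x)>t/K$; this is trivial if $H_t<1/K$. As $H$ is $M$-Lipschitz, $\hat F\ge F-(2M+2)/K$ everywhere. On the other hand, each term of (4.1) satisfies $\underline W_i\le W_i\le F(U_i)\le F(x)$, so $\hat F\le F$. The risk is therefore at most $CK^{-2}+C/n$. Since $K\ge n^{1/(2+\nu+2\eta)}/C$, the theorem follows. $\square$

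### 6.3 Auxiliary results for the lower bounds

From now on $W$ is arbitrary. Let $K\ge3$ be a multiple of $3$, and set
$$R=\lceil\log_2K\rceil,\qquad I_t=\big((t-1)/K,\ t/K\big],\qquad\mathcal K=\{t:I_t\subset(1/3,2/3]\}.$$
For $\epsilon\in\{0,1\}^{\mathcal K}$, let
$$H_\epsilon(v)=v+(1-1/M)\sum_{t\in\mathcal K}\epsilon_t\operatorname{dist}(v,I_t^c).$$
Then $H_\epsilon\circ G\in\mathcal F$, and $H_\epsilon$ maps each cell $I_t$ onto itself. As $U_i=G^{-1}(V_i)$ almost surely, we may take $O_i=(V_i,\delta_i)$ as the observations.

Fix $\epsilon$. Let $\epsilon^t$ be $\epsilon$ with coordinate $t$ flipped, and let $\mathrm{TV}_t$ be the total variation distance between the laws of $(O_1,\dots,O_n)$ under $\epsilon$ and $\epsilon^t$. Define
$$Y_j=\big((O_i)_{0<|i-j|\le R},\ (W_i)_{|i-j|>R}\big),\qquad Y=Y_0.$$
Under $\epsilon$, let $\pi_t(Y)=\mathbb P(W_0\in I_t\mid Y)$, chosen to be a probability vector for every value of $Y$. With sums restricted to $\mathcal K$, put
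$$m_t=\min\Big(\sum_{s<t}\pi_s,\sum_{s>t}\pi_s\Big),\qquad\chi_t=\frac{\pi_t}{\pi_t+m_t+K^{-2}},$$
$$\mathbf S_t=\mathbb E(\pi_t\chi_t)=\mathbb E\big(\mathbf 1_{\{W_0\in I_t\}}\chi_t(Y)\big).$$
Comparison with $\int_0^1dx/(x+K^{-2})$, once from each end of $\mathcal K$, gives
$$\sum_{t\in\mathcal K}\chi_t\le2\ln(1+K^2)\quad\text{everywhere.}\tag{6.5}$$

The next result reduces the whole sample to a single site. It needs no mixing assumption.

**Proposition 6.4** *For every $t\in\mathcal K$,*
$$\mathrm{TV}_t\le4\Big(\frac{nR\,\mathbf S_t}K\Big)^{1/2}+\frac{4n\mathbf S_t}K+\frac{3nR}{K^3}.$$

**Proof of Proposition 6.4.** Let $Q_w$ and $Q'_w$ be the laws of $O_i$ given $W_i=w$ under $\epsilon$ and $\epsilon^t$. They coincide unless $w\in I_t$, and they always agree on $\{V_i\notin I_t\}$. For $\lambda\in[0,1]$, let $\mathbb P^\lambda$ be the law under which, given $W$, the $O_i$ are independent with laws $Q^\lambda_{W_i}=(1-\lambda)Q_{W_i}+\lambda Q'_{W_i}$.

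Let $\Phi(O_1,\dots,O_n)\in[0,1]$ be a test. Given $W$, integrate out the $O_i$ with $|i-j|>R$. The result is a function $\Phi_j(Y_j,O_j)\in[0,1]$, and
$$\frac d{d\lambda}\mathbb E^\lambda\Phi=\sum_{j=1}^n\Delta_j,\qquad\Delta_j=\mathbb E^\lambda\int\Phi_j(Y_j,o)\,(Q'_{W_j}-Q_{W_j})(do).$$

*A bound on the variances.* Let $s_j^2=\mathbb E^\lambda\operatorname{Var}_{Q^\lambda_{W_j}}\Phi_j(Y_j,\cdot)$. Given $W$, write the orthogonal Hoeffding decomposition $\Phi=\sum_{\mathcal A}\Phi^{\mathcal A}$ over sets $\mathcal A$ of sites, see [9]. Then $s_j^2$ is the sum of the $\mathbb E^\lambda(\Phi^{\mathcal A})^2$ with $j\in\mathcal A\subset[j-R,j+R]$. Each $\mathcal A$ occurs for at most $2R+1$ values of $j$, so
$$\sum_js_j^2\le(2R+1)/4.\tag{6.6}$$

*Upper bound for $\Delta_j$.* By stationarity, translate $j$ to $0$. Write $\phi=\Phi_j(Y,\cdot)$, and define $\xi(Y)\in[0,1]$ by
$$\xi^2=K\int_{I_t}\big(\phi(v,1)-\phi(v,0)\big)^2dv.$$
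Let $\Omega$ be the event that $V_i\notin I_t$ for all $0<|i|\le R$. On $\Omega$, the law of $(W_0,Y)$ does not depend on $\lambda$. Also $\mathbb P^\lambda(W_0\in I_t,\Omega^c)\le2RK^{-2}$. Hence
$$|\Delta_j|\le K^{-1}\mathbb E(\mathbf 1_\Omega\pi_t\xi)+2RK^{-3}.\tag{6.7}$$

Let $\mathsf m(w)$ and $\mathsf v(w)$ be the mean and variance of $\phi$ under $Q_w^\lambda$. Take $w,w'\in(1/3,2/3]$, with $w$ to the left of $I_t$ and $w'$ to its right. For $v\in I_t$, the status is $1$ under $w$ and $0$ under $w'$. So
$$\int_{I_t}(\phi(v,1)-\mathsf m(w))^2dv\le\mathsf v(w),\qquad\int_{I_t}(\phi(v,0)-\mathsf m(w'))^2dv\le\mathsf v(w').$$
For $v\le1/3$, the status is $0$ under both, whence $(\mathsf m(w)-\mathsf m(w'))^2\le6(\mathsf v(w)+\mathsf v(w'))$. These three bounds give $\xi^2\le9K(\mathsf v(w)+\mathsf v(w'))$. Given $Y$, the ranges of $w$ and $w'$ each have probability at least $m_t$. Therefore
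$$\mathbb E(\mathbf 1_\Omega m_t\xi^2)\le9Ks_j^2.$$

Where $m_t\ge\pi_t+K^{-2}$, we have $\pi_t^2/m_t\le2\pi_t\chi_t$, and we use the Cauchy–Schwarz inequality. Elsewhere, $\pi_t\le4\pi_t\chi_t+K^{-2}$. Thus (6.7) yields
$$|\Delta_j|\le(18\mathbf S_t/K)^{1/2}s_j+4\mathbf S_t/K+(2R+1)K^{-3}.$$
Sum over $j$, using (6.6) and $2R+1\le3R$, and integrate over $\lambda$. $\square$

**Proposition 6.5** *Suppose that (2.2) holds. For every $\epsilon$, at least $K/6$ indices $t\in\mathcal K$ satisfy*
$$\mathbf S_t\le C(\ln K)^3K^{-1-\tau}.$$

**Proof of Proposition 6.5.** Split $Y$ into its parts $Y^-$ and $Y^+$ with negative and positive indices. For $0\le m\le R$, let $\mu_m$ be the law of $Y^+$ after $\delta_1,\dots,\delta_m$ have been replaced by independent fair bits. Let $\mu^+$ be the average of these $R+1$ laws. Define $\mu^-$ symmetrically, and put $\Gamma=\gamma+R+1$.

*One side.* We claim that, for any $\phi(Y^-,W_0,Y^+)\in[0,1]$ and $x\ge1/K$,
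$$\int\phi\,d(\mathbb P_{(Y^-,W_0)}\otimes\mu^+)\le x\quad\Longrightarrow\quad\mathbb E\phi\le\Gamma x^\sigma.\tag{6.8}$$
We may assume $x\le1$. Let $\bar\phi$ be the maximum of $\phi$ over $\delta_1,\dots,\delta_m$. It involves $W$ only at the sites $i\le0$ and $i\ge m+1$. Bounding the maximum by the sum under the product law, we get
$$\mathbb E\phi\le\mathbb E\bar\phi\le\beta_{m+1}+2^m\int\phi\,d(\mathbb P_{(Y^-,W_0)}\otimes\mu_m)\le\gamma e^{-c(m+1)}+(R+1)2^mx.$$
The choice $m=\lfloor\ln(1/x)/(c+\ln2)\rfloor\le R$ gives (6.8). The same statement holds with the two sides exchanged.

*Two sides.* Let $z=(24\ln(1+K^2)/K)^{1/2}$, and let $\mathcal K'$ be the set of $t\in\mathcal K$ with $\int\chi_t\,d(\mu^-\otimes\mu^+)\le z^2$. By (6.5), it omits at most $K/12$ indices.

For $t\in\mathcal K'$, write $\chi_t=\chi'_t+\chi''_t$, where $\chi'_t$ is the restriction of $\chi_t$ to those $y^-$ with $\int\chi_t(y^-,\cdot)\,d\mu^+\le z$. The other $y^-$ have $\mu^-$-measure at most $z$, by Markov's inequality. Hence, for all $y^-$ and $y^+$,
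$$\int\chi'_t(y^-,\cdot)\,d\mu^+\le z,\qquad\int\chi''_t(\cdot,y^+)\,d\mu^-\le z.$$

Set $\phi=\sum_{t\in\mathcal K'}\mathbf 1_{\{W_0\in I_t\}}\chi'_t$ and $\psi(Y^-,W_0)=z^{-1}\int\phi\,d\mu^+$. Both take values in $[0,1]$, and $\int\psi\,d\mu^-\le z$ for every value of $W_0$. The left version of (6.8) gives $\mathbb E\psi\le\Gamma z^\sigma$. So (6.8) applies to $\phi$ with $x=\Gamma z^{1+\sigma}\ge1/K$, and
$$\mathbb E\phi\le\Gamma^2z^{\sigma(1+\sigma)}=\Gamma^2z^{2\tau}.$$
The $\chi''_t$ are treated in the same way, with the sides exchanged. Therefore
$$\sum_{t\in\mathcal K'}\mathbf S_t\le2\Gamma^2z^{2\tau}\le C(\ln K)^3K^{-\tau}.$$
At most $K/12$ terms exceed $12/K$ times this bound. As $|\mathcal K|=K/3$, at least $K/6$ indices remain. $\square$

### 6.4 Proof of Theorem 5.2

We follow Assouad's method, see [13]. Suppose that, for every $\epsilon$, at least $K/6$ indices satisfy $\mathrm{TV}_t\le1/2$. We claim that
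$$\mathcal R_n(W)\ge C^{-1}K^{-2}.\tag{6.9}$$
Let $\rho_t=\int_0^1(H_\epsilon-H_{\epsilon^t})^2(G(x))\,dx$, which does not depend on $\epsilon$. For any estimator, the expected losses on $\{x:G(x)\in I_t\}$ under $\epsilon$ and $\epsilon^t$ add up to at least $\rho_t(1-\mathrm{TV}_t)/2$. So $\mathcal R_n(W)$ is at least the average over $\epsilon$ of
$$\frac14\sum_{t\in\mathcal K}\rho_t(1-\mathrm{TV}_t).$$
On the middle half of $I_t$, we have $|H_\epsilon-H_{\epsilon^t}|\ge(1-1/M)/(4K)$. The $x$ for which $G(x)$ lies in the middle half of a cell with $\mathrm{TV}_t\le1/2$ form a set of probability at least $1/12$ under $g$. Since $g$ is integrable, its Lebesgue measure is bounded below by a positive constant depending only on $g$. This proves (6.9).

It remains to choose $K$. Let $C_1$ be a large constant, and round each value below up to a multiple of $3$.

*(a)* Generate the samples under $\epsilon$ and $\epsilon^t$ from the same $W$ and $V$. They differ only if $W_i$ and $V_i$ both lie in $I_t$ for some $i$. Hence $\mathrm{TV}_t\le n/K^2$, and we take $K=\sqrt{2n}$.

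*(b)* Take $K=C_1(n(\ln n)^4)^{1/(2+\tau)}$. For $n$ large, the indices given by Proposition 6.5 satisfy $nR\,\mathbf S_t/K\le C/C_1^2$. Moreover $nR/K^3\to0$, as $\tau<1$. Proposition 6.4 gives $\mathrm{TV}_t\le1/2$ for these indices.

*(c)* Here $\pi_t\le C/K$ almost surely, so (6.5) gives $\sum_t\mathbf S_t\le C(\ln K)/K$. Thus at least $K/6$ indices satisfy $\mathbf S_t\le C(\ln K)/K^2$. We conclude by Proposition 6.4 with $K=C_1(n(\ln n)^2)^{1/3}$. $\square$
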